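\documentclass[twoside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\cb}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Kc}{\mathcal{K}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\KL}{KL}

\title{A Sharp Threshold for Learning Convex Neural Networks\\ in Subexponential Time on Every Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single-hidden-layer networks of unbounded width, with activation $(u)_+^\alpha$ and variation norm at most $\delta$, on inputs in a Euclidean ball of $\rb^d$. Bach asked whether they can be learned by a polynomial-time algorithm with non-exponential sample complexity. Polynomial kernels reach excess risk $\varepsilon$ with $\exp(d^{1-\Omega(1)})$ observations when $\delta/\varepsilon$ is polynomially smaller than $d^{\alpha}$. We show that the true boundary is $d^{\alpha+1/2}$. Below it, we give an algorithm that works for every joint distribution of inputs and outputs. Above it, no such algorithm exists unless noisy parities can be learned in time $\exp(d^{1-\Omega(1)})$. In particular, on $[-1,1]^d$, networks of $d^{1-c}$ rectified linear units with unit weights can be learned in subexponential time, while networks of $O(d)$ units are as hard as noisy parities. The earlier guarantee stopped at $\sqrt d$ units, and we show that no fixed feature space goes further. The proof cuts an arbitrary sample into subexponentially many cells on which large Fourier coefficients can be located.
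\end{abstract}

\section{Introduction}

Convex neural networks are single-hidden-layer networks with arbitrarily many units and an $L_1$-constraint on the output weights. \citet{bach} showed that they generalize at rate $1/\sqrt n$ for every bounded input distribution, and that they adapt to low-dimensional structure. Training them requires repeatedly finding the best new unit, which is NP-hard. He therefore asked whether some tractable relaxation keeps a sample complexity that is not exponential in the dimension $d$.

Consider inputs $x\in[-1,1]^d$, a $1$-Lipschitz convex loss, and networks
\begin{equation}\label{eq:net}
f(x)=\sum_{j} c_j\,(w_j^\top x+b_j)_+^\alpha,\qquad \|w_j\|_2\leqslant 1,\quad |b_j|\leqslant \sqrt d,\quad \sum_j|c_j|\leqslant k .
\end{equation}
These include all networks of $k$ such units with output weights in $[-1,1]$. For rectified linear units ($\alpha=1$) and excess risk $\varepsilon$, three facts are known.
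\begin{itemize}
\item[(a)] \emph{Without computational limits}, $O(k^2d/\varepsilon^2)$ observations suffice \citep{bach}.
\item[(b)] \emph{Polynomial kernels} need time and sample size $\exp(O(k\sqrt d/\varepsilon))$ \citep{sss,gkkt}. This is exponential in $d$ once $k/\varepsilon\geqslant\sqrt d$.
\item[(c)] \emph{Time polynomial in $(d,k,1/\varepsilon)$} is impossible under cryptographic assumptions \citep{dv,dkr23}.
\end{itemize}
Call a quantity \emph{subexponential} if it is $\exp(O(d^{1-c}))$ for some $c>0$. The question that remains is: \textbf{For which norms and accuracies does a polynomial-time algorithm with subexponential sample complexity exist, with no assumption on the distribution?} We determine the critical exponent for every $\alpha\geqslant1$, and for $\alpha=0$ under an inverse-polynomial margin (see Table~\ref{tab:summary}). The paper proceeds as follows.
\begin{itemize}
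\item[--] Section~\ref{sec:main} states the main result. From any unlabelled sample, one can compute a linear space of subexponential dimension that approximates \emph{all} units, almost $\sqrt d$ times more accurately than any fixed space of such dimension can guarantee.
\item[--] Section~\ref{sec:cells} cuts any sample into cells that are close to Gaussian after smoothing, and derives a bound on their Fourier transforms.
\item[--] Section~\ref{sec:approx} shows that, on each cell, few points lie near the kink of a unit, at a scale set by the accuracy to which its weight vector can be guessed. Piecewise polynomials then approximate the unit.
\item[--] Section~\ref{sec:gen} derives a linear programming relaxation with small Rademacher complexity, a generalization bound, and lower bounds that match the threshold.
\end{itemize}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
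\begin{tabular}{|l|c|c|c|}
\hline
Units in Eq.~(\ref{eq:net}) & $\log$(sample size) & Limit on $k/\varepsilon$ & Limit for fixed features\\
\hline
Rectified linear & $d^{13/15}(k/\varepsilon)^{2/15}$ & $d$ & $d^{1/2}$\\
\hline
Threshold, with margin & $d^{6/7}(k/\varepsilon)^{2/7}$ & $d^{1/2}$ & $1$\\
\hline
General $\alpha\geqslant 1$ & see Prop.~\ref{prop:gen} & $d^{(\alpha+1)/2}$ & $d^{\alpha/2}$\\
\hline
\end{tabular}
\caption{Guarantees of our polynomial-time estimator, up to factors logarithmic in $d$. The third column is the value of $k/\varepsilon$ at which they cease to be subexponential; it is also where the problem becomes as hard as noisy parities.}
\label{tab:summary}
\end{table}

\section{Set-up and main result}\label{sec:main}

\paragraph{Variation norm.} Let $\|x\|_2\leqslant R$ and $z=(x^\top,R)^\top/(\sqrt2R)$, so that $\|z\|_2\leqslant1$. The units are $\varphi_v(z)=(v^\top z)_+^\alpha$ for $\|v\|_2\leqslant1$, where $\alpha\in\{0,1,\dots\}$ and $(u)_+^0=1_{u>0}$. The variation norm $\gamma_1(f)$ is the infimum of the total variation of the signed measures $\mu$ such that $f=\int\varphi_v\,d\mu(v)$. With $R=\sqrt d$, the networks of Eq.~(\ref{eq:net}) satisfy $\gamma_1(f)\leqslant k(2\sqrt d)^\alpha$. Until Section~\ref{sec:gen}, $d$ denotes the dimension of $z$; this only affects constants.

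\paragraph{Conventions.} We fix $\alpha$ and a constant $a\geqslant\alpha+2$, and set $\eta=d^{-a}$. The constants $C$ and those in $O(\cdot)$ depend only on $(\alpha,a)$, and $\tilde O(\cdot)$ also hides powers of $\log d$. The letters $g,g'$ denote independent standard Gaussian vectors. Algorithms are randomized and use real arithmetic; Appendix~\ref{app:comp} describes the numerical subroutines. For $d\geqslant3$ and a parameter $\theta\in[d^{-1/7},1]$, let
\[
\varepsilon_\theta=C\,\theta^{-4\alpha-7/2}\,d^{-\alpha-1/2},\qquad D_\theta=\exp\big(C\,\theta d\,\log^Cd\big).
\]

\begin{theorem}[Data-dependent features]\label{thm:main}
Given any $z_1,\dots,z_n$ in the unit ball of $\rb^d$, one can compute in time polynomial in $n$ and $D_\theta$ a subspace $\Lc\subset\rb^n$ of dimension at most $D_\theta$ such that the following holds with probability at least $1-\eta$. For every $v$ in the unit ball, there is $p\in\Lc\cap[-1,1]^n$ with
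\[
\frac1n\sum_{i=1}^n|p_i-\varphi_v(z_i)|\ \leqslant\ \varepsilon_\theta+1_{\alpha=0}\cdot\frac1n\,\#\{i:\ |v^\top z_i|\leqslant2\eta\}.
\]
\end{theorem}

We may assume that $d$ is large, since otherwise $\Lc=\{0\}$ works.

\paragraph{Idea of the proof.} A polynomial of degree $T$ in $v^\top z$ approximates $\varphi_v$ with error about $T^{-\alpha}$, and the error is confined to the slab $|v^\top z|\lesssim1/T$. For $T$ close to $d$ and Gaussian inputs, this slab has mass close to $d^{-1/2}$, which is the gain we want. For an arbitrary sample, the slab may hold most of the points. In that case the sample has a large Fourier coefficient at a high frequency in the direction $v$. We prepare the sample so that such coefficients can be located. Locating one improves our estimate of $v$, and lets a polynomial of the same degree resolve a thinner slab. We repeat until the slab is light.

\section{Cutting a sample into nearly Gaussian cells}\label{sec:cells}

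Subsets of the sample are sets of indices, so points may repeat. We write $\E_S$ and $\var_S$ for the mean and variance when $z$ is uniform on a subset $S$.

\subsection{Subsets with a spectral gap}

A random vector $Y$ satisfies a Poincar\'e inequality with constant $C_P$ if $\var h(Y)\leqslant C_P\,\E\|\nabla h(Y)\|_2^2$ for all smooth $h$. For a matrix $M\succ0$, we use the norm $|r|_M=(\theta\,r^\top M^{-1}r)^{1/2}$.

\begin{proposition}[Partition]\label{prop:part}
There is $N$ with $\theta d\leqslant N\leqslant C\theta d\log d$ such that the following holds. Given any finite family of points in the unit ball, one can find in polynomial time at most $e^N$ disjoint subsets, covering at least $7/8$ of the points. Each subset $S$ comes with a matrix $M\succ0$ such that, for $z$ uniform on $S$ and $\xi=M^{1/2}(z-\E_Sz)$:
\begin{itemize}
\item[(i)] $\E_S\|\xi\|_2^2\leqslant N$;
\item[(ii)] $\var_S(r^\top z)\geqslant|r|_M^2-\eta^2\|r\|_2^2$ for all $r\in\rb^d$;
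\item[(iii)] $\xi+g$ satisfies a Poincar\'e inequality with constant $200$.
\end{itemize}
\end{proposition}

\begin{proof}
We grow a tree of pairs $(S,M)$, starting from the whole family and $M=I$. At a node, let $V$ be the covariance of $z$ on $S$ and let $Y=M^{1/2}z+g$. Consider the reversible Markov chain on $S$ that draws $Y$ given $z$, and then $z'$ from the posterior given $Y$. We apply the following operations for as long as possible.

\emph{Stretch.} If $V+\eta^2I\not\succcurlyeq\theta M^{-1}$, choose $w$ with $w^\top(V+\eta^2I)w=\theta$ and $w^\top M^{-1}w>1$, and replace $M$ by $M+ww^\top$.

\emph{Split.} Otherwise, Cheeger's inequality either certifies that the chain has spectral gap at least $1/200$, or produces a set $A\subset S$ of relative size $q\in(0,1/2]$ with $\Pb(z\in A,z'\notin A)\leqslant q/8$ (Appendix~\ref{app:comp}). In the second case, create the children $(A,M)$ and $(S\setminus A,M)$.

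Every leaf satisfies (ii). The eigenvalues of the chain are the squared singular values of the conditional expectation operator between $z$ and $Y$. At a leaf, the Gaussian Poincar\'e inequality therefore gives
\[
\var h(Y)=\E\var(h(Y)|z)+\var\E[h(Y)|z]\leqslant\E\|\nabla h(Y)\|_2^2+\tfrac{199}{200}\var h(Y),
\]
which is (iii).

A stretch at least doubles $\det M$ and adds at most $\eta^{-2}$ to $\tr M$. After $m$ stretches, $2^{m/d}\leqslant1+m/(d\eta^2)$. Each branch thus contains at most $m_0=Cd\log d$ stretches.

We now follow the mutual information $I(z;Y)$ and the trace $\tr(MV)$, both averaged over the current nodes in proportion to their sizes. Initially they are at most $1/2$ and $1$. A stretch amounts to also observing $w^\top z$ with independent standard Gaussian noise. It raises the information at its node by at most $\frac12\log(1+w^\top Vw)\leqslant\theta/2$, and the trace by at most $\theta$.

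A split does not raise the average trace. It lowers the information at its node by $I(1_A;Y)$. Let $\mathrm H$ be the binary entropy and $\pi=\Pb(z\in A|Y)$. We have $\E\min\{\pi,1-\pi\}\leqslant2\E[\pi(1-\pi)]\leqslant q/4$, so by concavity
\[
I(1_A;Y)\geqslant\mathrm H(q)-\mathrm H(q/4)\geqslant\mathrm H(q)/3 .
\]
The last step uses $\mathrm H(q/4)\leqslant\frac q4\log\frac{4e}q$ and $\mathrm H(q)\geqslant q(\log\frac1q+\frac12)$. Each split thus consumes information equal to at least a third of the entropy that it adds to the partition.

Let $N_0=1+m_0\theta$. The final partition has entropy at most $3N_0/2$, and the average trace is at most $N_0$. Take $N=24N_0$, and keep the leaves with relative size at least $e^{-N}$ and trace at most $N$. By Markov's inequality, they cover at least $7/8$ of the points.
\end{proof}

\subsection{From a spectral gap to relative entropy}

For a general $\xi$ with $\E\|\xi\|_2^2\leqslant N$, the relative entropy between $\sqrt t\,\xi+g$ and a Gaussian vector can be of order $tN$. A Poincar\'e inequality gains two powers of $t$.

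\begin{proposition}[Gaussian approximation]\label{prop:kl}
Let $\xi$ be centered and finitely supported, with covariance $\Sigma$ and $\tr\Sigma\leqslant N$. If $\xi+g$ satisfies a Poincar\'e inequality with constant $C_P$, then for $t\in(0,1/2]$,
\[
\KL\big(\sqrt t\,\xi+g\ \big\|\ \mathcal N(0,I+t\Sigma)\big)\leqslant4C_P^3\,t^3N.
\]
\end{proposition}

\begin{proof}
Let $Y_1=\xi+g$ and $Y_t=\sqrt t\,Y_1+\sqrt{1-t}\,g'$, so that $Y_t-\sqrt t\,\xi$ is standard Gaussian and independent of $\xi$. Let
\[
h(y)=\E[\xi|Y_t=y]-\sqrt t\,\Sigma(I+t\Sigma)^{-1}y,\qquad\|h\|^2=\E\|h(Y_t)\|_2^2 .
\]
The logarithm of the density of $Y_t$ with respect to $\mathcal N(0,I+t\Sigma)$ has gradient $\sqrt t\,h$. Testing the Poincar\'e inequality on linear functions gives $I+\Sigma\preccurlyeq C_PI$. By the Gaussian logarithmic Sobolev inequality, the relative entropy is at most $\frac12C_Pt\|h\|^2$.

The vector $h(Y_t)$ is centered and uncorrelated with $Y_t$. Hence $\E[h(Y_t)\xi^\top]=\E[h(Y_t)h(Y_t)^\top]$. Let $\tilde h(y)=\E\,h(\sqrt t\,y+\sqrt{1-t}\,g')$. Gaussian integration by parts gives
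\[
B:=\E\nabla\tilde h(Y_1)=\sqrt t\,\E\big[h(Y_t)(Y_t-\sqrt t\,\xi)^\top\big]=-t\,\E[h(Y_t)h(Y_t)^\top]\preccurlyeq0,
\]
\[
\nabla^2\tilde h_j(y)=\frac t{1-t}\,\E\big[h_j(\sqrt t\,y+\sqrt{1-t}\,g')\,(g'g'^\top-I)\big].
\]
Bessel's inequality then yields $\sum_j\E\|\nabla^2\tilde h_j(Y_1)\|_F^2\leqslant8t^2\|h\|^2$. Applying the Poincar\'e inequality twice, we get $\E\|\tilde h(Y_1)-BY_1\|_2^2\leqslant8C_P^2t^2\|h\|^2$. Therefore
\[
\|h\|^2=\E[\xi^\top\tilde h(Y_1)]=\tr(B\Sigma)+\E\big[\xi^\top(\tilde h(Y_1)-BY_1)\big]\leqslant\sqrt{8N}\,C_Pt\,\|h\| .
\]
Thus $\|h\|^2\leqslant8C_P^2t^2N$.
\end{proof}

\subsection{From relative entropy to Fourier transforms}

Fix $(S,M)$ from Prop.~\ref{prop:part}, and let $\Sigma\preccurlyeq200I$ be the covariance of $\xi$. For $\tau\in(0,1/600]$, $\zeta,y\in\cb^d$ and $b:S\to\cb$, define
\[
e_\zeta(y)=\exp\big(i\sqrt\tau\,\zeta^\top y+\tfrac\tau2\,\zeta^\top\Sigma\zeta\big),\qquad\Gamma_b(\zeta)=\E_S[b\,e_\zeta(\xi)].
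\]
The entire function $\Gamma_b$ is the Fourier transform of the sample weighted by $b$, divided by that of the Gaussian with covariance $\Sigma$. Let $\|\Gamma_b\|^2=\E|\Gamma_b(\zeta)|^2$ for $\zeta=(g+ig')/\sqrt2$. This is finite because $\tau\Sigma\preccurlyeq I/3$.

The norm $\|\Gamma_b\|$ can be dominated by a few points, which relative entropy does not detect. The next proposition removes them.

\begin{proposition}[Fourier bound]\label{prop:fourier}
For $\beta\in(0,1/2)$, one can find in polynomial time $S_\tau\subset S$ with $|S_\tau|\geqslant(1-2\beta)|S|$ such that
\[
\log\|\Gamma_b\|^2\leqslant C(1+\tau^3N)/\beta\qquad\text{whenever }|b|\leqslant1_{S_\tau}.
\]
\end{proposition}

\begin{proof}
The quadratic form $b\mapsto\|\Gamma_b\|^2$ has kernel $K(y,y')=\E[e_\zeta(y)\overline{e_\zeta(y')}]$. Write $\zeta=\zeta_1+i\zeta_2$. For real $y,y'$,
\[
K(y,y')=\E\,e^{i\sqrt\tau\zeta_1^\top(y-y')+\tau\zeta_1^\top\Sigma\zeta_1}\cdot\E\,e^{-\sqrt\tau\zeta_2^\top(y+y')-\tau\zeta_2^\top\Sigma\zeta_2}>0,
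\]
since the first factor is the Fourier transform of a centered Gaussian function.

Let $w$ minimize $\|\Gamma_w\|^2$ over $w\in[0,1]^S$ with $\E_Sw\geqslant1-\beta$, and let $m>0$ be the minimum. The set $S_\tau=\{w\geqslant1/2\}$ has the required size. By positivity of $K$, $\|\Gamma_b\|^2\leqslant4m$ whenever $|b|\leqslant1_{S_\tau}$. It remains to bound $m$.

Consider the entire function $F(y)=\E[\overline{\Gamma_w(\zeta)}\,e_\zeta(y)]$, which is positive at real points. Optimality of $w$ gives $\E_S[w'F(\xi)]\geqslant m$ for every feasible $w'$. It follows that
\begin{equation}\label{eq:large}
F(\xi)\geqslant m\quad\text{on at least a fraction }\beta\text{ of }S .
\end{equation}
Indeed, otherwise $w'=1_{F(\xi)<m}$ would be feasible, with $\E_S[w'F(\xi)]<m$.

Let $Z\sim\mathcal N(0,\Sigma)$, and let $U$ be an independent circularly symmetric complex Gaussian vector with $\E UU^*=I/\tau-\Sigma$. Then $W=Z+U$ satisfies $\E WW^\top=\Sigma$ and $\E WW^*=I/\tau$, so that $\E_W[e_\zeta(W)\overline{e_{\zeta'}(W)}]=\exp(\zeta^\top\overline{\zeta'})$. This is the reproducing kernel of the space of entire functions with norm $\|\cdot\|$ \citep{bargmann}. Hence
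\[
\E|F(W)|^2=\E_{\zeta,\zeta'}\big[\overline{\Gamma_w(\zeta)}\,\Gamma_w(\zeta')\exp(\zeta^\top\overline{\zeta'})\big]=\|\Gamma_w\|^2=m .
\]
Fubini's theorem applies because $\E[|\Gamma_w(\zeta)|e^{\|\zeta\|_2^2/2}]<\infty$.

The function $\chi=\log(1+|F|^2/m)$ is non-negative and plurisubharmonic. The law of $U$ is invariant under multiplication by $e^{is}$, $s\in\rb$, so the sub-mean-value inequality gives $\chi(y)\leqslant\E\chi(y+U)$ for all $y$. The real part of $U$ has covariance at least $I/(3\tau)$. By data processing and Prop.~\ref{prop:kl} with $t=3\tau$, we get $\KL(\xi+U\,\|\,W)\leqslant C\tau^3N$. Eq.~(\ref{eq:large}) and the variational formula for relative entropy now give
\[
\beta\log(1+m)\leqslant\E\chi(\xi)\leqslant\E\chi(\xi+U)\leqslant\KL(\xi+U\,\|\,W)+\log\E e^{\chi(W)}\leqslant C\tau^3N+\log2 .\qedhere
\]
\end{proof}

\subsection{Definition of the cells}\label{sec:defcells}

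We use Prop.~\ref{prop:fourier} at several scales. Let
\[
\beta=\frac1{8\log_2(8d)},\qquad\kappa_0=\frac{C_1}\beta,\qquad\rho=2\sqrt{\theta^7d}\in[2,2\sqrt d],\qquad\tau_\kappa=c_1\Big(\frac{\beta\kappa}N\Big)^{1/3},
\]
and let $\Kc$ be the set of numbers $2^j\kappa_0\leqslant\rho^2\kappa_0$ with $j\in\{0,1,\dots\}$. There are at most $\log_2(8d)$ of them, and $\beta\kappa/N\leqslant4C_1$ for each. We choose the constant $C_1$ large and then $c_1$ small, so that for all $\kappa\in\Kc$ we have $\kappa\geqslant16\log d+8$, $\tau_\kappa\leqslant1/600$, and the bound of Prop.~\ref{prop:fourier} at $\tau=\tau_\kappa$ is at most $\kappa/8$.

The \emph{cell} of $S$ is
\[
A=\{\|\xi\|_2^2\leqslant4N\}\cap\bigcap_{\kappa\in\Kc}S_{\tau_\kappa}.
\]
It contains at least half of $S$, and for every $\kappa\in\Kc$,
\begin{equation}\label{eq:cell}
\|\Gamma_b\|^2\leqslant e^{\kappa/8}\qquad\text{when }\tau=\tau_\kappa\text{ and }|b|\leqslant1_A .
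\end{equation}
The cells cover at least $7/16$ of the sample. We repeat the construction $O(\log d)$ times on the uncovered points. This gives $\exp(\tilde O(\theta d))$ disjoint cells, covering all but a fraction $\eta$ of the sample.

\section{Approximation properties}\label{sec:approx}

Fix a cell $A$, with its set $S$ and matrix $M$. Let $\Phi(\omega)=\E_S[1_A\,e^{i\omega^\top z}]$ be its Fourier transform.

\subsection{Locating a large Fourier coefficient}

Suppose that a known function is much larger around an unknown point $u$ than around the origin. Its logarithmic gradient at a random point then has some chance of bringing us closer to $u$.

\begin{proposition}[Random gradient step]\label{prop:step}
Let $\Psi:\rb^m\to[1,\infty)$ be smooth, with $\Psi(y)e^{-\|y\|_2^2/5}$ bounded, and let $\psi_t(y)=\log\E\Psi(y+\sqrt{1-t}\,g)$. Assume that $\E\log\Psi(u+g)-\log\E\Psi(g)\geqslant\Delta\geqslant1$. Then, for $t$ uniform on $[0,1]$,
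\[
\Pb\Big(\|u-\nabla\psi_t(\sqrt t\,g)\|_2^2\leqslant\|u\|_2^2-\Delta\Big)\geqslant e^{-3\|u\|_2^2}.
\]
\end{proposition}

\begin{proof}
Let $\lambda=\|u\|_2^2$ and $X_t=tu+B_t$, where $B$ is a Brownian motion. We have $\partial_t\psi+\frac12\tr\nabla^2\psi+\frac12\|\nabla\psi\|_2^2=0$. It\^o's formula gives
\[
\Delta\leqslant\E\psi_1(X_1)-\psi_0(0)=\frac12\int_0^1\big(\lambda-\E\|u-\nabla\psi_t(X_t)\|_2^2\big)\,dt .
\]
To justify this, stop the process on compact sets and pass to the limit; $\psi$ is non-negative with at most quadratic growth. By Markov's inequality, the event $\|u-\nabla\psi_t(X_t)\|_2^2\leqslant\lambda-\Delta$ has probability at least $\Delta/\lambda$. The density of $(t,X_t)$ with respect to $(t,\sqrt t\,g)$ has second moment at most $e^\lambda$. By the Cauchy--Schwarz inequality, the probability in the statement is at least $(\Delta/\lambda)^2e^{-\lambda}\geqslant e^{-3\lambda}$.
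\end{proof}

\paragraph{Moves.} Let $\hat v$ be in the unit ball, $s\in(0,1/\eta]$ and $\kappa\in\Kc$. The \emph{move} with parameters $(s,\kappa)$ is the following random update of $\hat v$.
\begin{itemize}
\item[--] Set $\tau=\tau_\kappa$, $b=1_A\,e^{is\hat v^\top z}$, and $\Psi(y_1,y_2)=1+|\Gamma_b((y_1+iy_2)/\sqrt2)|^2$ on $\rb^{2d}$.
\item[--] Draw $t$ and $g$ as in Prop.~\ref{prop:step}, and let $\hat u$ consist of the first $d$ coordinates of $\nabla\psi_t(\sqrt t\,g)$.
\item[--] Replace $\hat v$ by the projection of $\hat v+s^{-1}\sqrt{\tau/2}\,M^{1/2}\hat u$ onto the Euclidean unit ball, for the norm $|\cdot|_M$.
\end{itemize}

\begin{proposition}[Progress]\label{prop:progress}
Let $\|v\|_2\leqslant1$. Assume that $|\Phi(sv)|\geqslant1/d$ and $\kappa\leqslant s^2|v-\hat v|_M^2<2\kappa$. With probability at least $\exp(-12\kappa/(\theta\tau_\kappa))$, the move decreases $s^2|v-\hat v|_M^2$ by at least $\theta\tau_\kappa\kappa/8$.
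\end{proposition}

\begin{proof}
Let $r=s(v-\hat v)$ and $u=(\sqrt{2/\tau}\,M^{-1/2}r,\,0)\in\rb^{2d}$. Then
\[
\|u\|_2^2=\frac{2|r|_M^2}{\theta\tau}\leqslant\frac{4\kappa}{\theta\tau},\qquad\Psi(u)=1+|\Phi(sv)|^2\exp\big(\var_S(r^\top z)\big).
\]
Since $\eta\|r\|_2\leqslant2$, Prop.~\ref{prop:part}(ii) gives $\var_S(r^\top z)\geqslant\kappa-4\geqslant\kappa/2$. The function $\log\Psi$ is plurisubharmonic, so
\[
\E\log\Psi(u+g)\geqslant\log\Psi(u)\geqslant\kappa/2-2\log d .
\]
By Eq.~(\ref{eq:cell}), $\log\E\Psi(g)\leqslant\kappa/8+1$. The growth condition on $\Psi$ follows from $\tau\Sigma\preccurlyeq I/3$. Prop.~\ref{prop:step} thus applies with $\Delta=\kappa/4$. On its event, the update before projection decreases $|r|_M^2$ by at least $\theta\tau\Delta/2$. The projection does not increase the distance to $v$.
\end{proof}

\subsection{A list that guarantees anti-concentration}

Let $\mathcal S$ be the set of multiples of $1/d$ in $(0,1/\eta]$, and let $s_0=\lceil\sqrt{\theta d}\,\rceil$.

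\begin{proposition}[Anti-concentration]\label{prop:list}
One can sample in polynomial time a list of vectors in the unit ball with the following property. For each $v$ in the unit ball, with probability at least $\exp(-\tilde O(\theta d))$, there are $\hat v$ in the list and $s\in\mathcal S$ with $s\geqslant s_0$ and $s^2|v-\hat v|_M^2\leqslant\kappa_0$, such that
\begin{equation}\label{eq:dich}
\rho s>1/\eta\qquad\text{or}\qquad\#\{z\in A:\ |v^\top z|\leqslant1/(\rho s)\}\leqslant C|A|/\rho .
\end{equation}
\end{proposition}

\begin{proof}
Let $E$ be the span of the top $\min\{s_0^2,d\}$ eigenvectors of $M^{-1}$. Draw $\hat v$ uniformly in the unit ball of $E$. Make $d^2$ moves, each with parameters drawn uniformly from $\mathcal S\times\Kc$, and list all the iterates. This procedure does not depend on $v$. We describe a successful run and bound its probability.

\emph{Initialization.} Prop.~\ref{prop:part}(ii) gives $\tr(\theta M^{-1})\leqslant1+d\eta^2\leqslant2$. The eigenvalues of $\theta M^{-1}$ are thus at most $2$ on $E$ and at most $2/s_0^2$ on $E^\perp$. With probability at least $(2s_0)^{-s_0^2}$, the first point is within Euclidean distance $1/s_0$ of the projection of $v$ on $E$. In that case $s_0^2|v-\hat v|_M^2\leqslant4\leqslant\kappa_0$.

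\emph{Raising the frequency.} Suppose that $s_j\in\mathcal S$ and $s_j^2|v-\hat v|_M^2\leqslant\kappa_0$. We stop if $\rho s_j>1/\eta$, or if $|\Phi(sv)|<1/d$ for all $s\in\mathcal S\cap[2s_j,\rho s_j]$. Otherwise, we pick $s_{j+1}\in\mathcal S\cap[2s_j,\rho s_j]$ with $|\Phi(s_{j+1}v)|\geqslant1/d$. Then $s_{j+1}^2|v-\hat v|_M^2\leqslant\rho^2\kappa_0$. While this quantity exceeds $\kappa_0$, it lies in $[\kappa,2\kappa)$ for some $\kappa\in\Kc$. We require the next move to have parameters $(s_{j+1},\kappa)$ and to succeed in the sense of Prop.~\ref{prop:progress}.

At most $9/(\theta\tau_\kappa)$ moves are needed for each $\kappa$. Choosing the right parameters has probability $d^{-O(1)}$, and $\kappa\geqslant\log d$. These moves therefore all succeed with probability at least $\exp(-O(\kappa/(\theta\tau_\kappa)^2))$, where
\[
\frac{\kappa}{(\theta\tau_\kappa)^2}=\frac{\kappa^{1/3}(N/\beta)^{2/3}}{c_1^2\,\theta^2}=\tilde O\bigg(\frac{(\theta^7d)^{1/3}(\theta d)^{2/3}}{\theta^2}\bigg)=\tilde O(\theta d).
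\]
There are $O(\log d)$ values of $\kappa$. There are also $O(\log d)$ values of $j$, since the frequency at least doubles. The whole run thus has probability at least $\exp(-\tilde O(\theta d))$, and it uses fewer than $d^2$ moves.

\emph{Stopping.} Let $s$ be the last frequency and $\Omega=\rho s$, and assume $\Omega\leqslant1/\eta$. The function $t\mapsto\Phi(tv)$ is bounded by $1$ and is $1$-Lipschitz, so $|\Phi(tv)|\leqslant2/d$ for all $t\in[2s,\Omega]$. The Fej\'er kernel $\Omega^{-1}\int_{-\Omega}^\Omega(1-|t|/\Omega)e^{itu}dt$ is non-negative, and is at least $2/3$ for $|u|\leqslant1/\Omega$. As in \citet{esseen}, we get
\[
\E_S\big[1_A1_{|v^\top z|\leqslant1/\Omega}\big]\leqslant\frac3\Omega\int_0^\Omega|\Phi(tv)|\,dt\leqslant\frac6\rho+\frac6d .
\]
We conclude with $|S|\leqslant2|A|$ and $\rho\leqslant2\sqrt d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We use a standard approximation of the step function \citep[see, e.g.,][]{dgjsv}. For $H\geqslant1$, there is a polynomial $Q$ of degree $O(H\log(1/\eta))$ that maps $[-H,H]$ into $[0,1]$ and satisfies $|Q(t)-1_{t>0}|\leqslant\eta$ for $1\leqslant|t|\leqslant H$. It is obtained by applying Jackson's theorem to a ramp, and composing with the probability that a majority of $O(\log(1/\eta))$ biased coins show heads. We take
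\[
H=1+4\rho\sqrt{\kappa_0N/\theta}=\tilde O(\theta^{7/2}d).
\]

\paragraph{The space $\Lc$.} For each cell, merge $\exp(\tilde O(\theta d))$ independent lists from Prop.~\ref{prop:list}, enough that any fixed $v$ fails with probability at most $e^{-d^2}$. By a union bound, with probability at least $1-\eta/2$, the conclusion of Prop.~\ref{prop:list} holds for all cells and all $v$ in an $\eta$-net of the unit ball.

For each cell $A$, each $\hat v$ in its list and each $s\in\mathcal S$, cut $A$ into \emph{slices} according to the value of $\lfloor\rho s\,\hat v^\top z\rfloor$. Let $\Lc$ be spanned by the products of the indicator of a slice and a monomial in $z$ of degree at most $\alpha+\deg Q$. The numbers of cells, of list elements and of monomials are $\exp(\tilde O(\theta d))$. The numbers of frequencies and of slices per cut are $d^{O(1)}$. This gives the bounds on dimension and running time.

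\paragraph{Error on a cell.} Fix $v$ in the net and a cell $A$. Take $(\hat v,s)$ from Prop.~\ref{prop:list}, and let $\Omega=\rho s$. On $A$,
\[
\Omega\,\big|(v-\hat v)^\top(z-\E_Sz)\big|\leqslant\Omega\,\theta^{-1/2}|v-\hat v|_M\,\|\xi\|_2\leqslant2\rho\sqrt{\kappa_0N/\theta}.
\]
On each slice, $\Omega v^\top z$ therefore ranges in an interval of length at most $H$. If this interval does not contain $0$, then $\varphi_v$ equals $0$ or $(v^\top z)^\alpha$ on the slice, and we take $p=\varphi_v$ there. Otherwise $|\Omega v^\top z|\leqslant H$ on the slice, and we take $p=(v^\top z)^\alpha Q(\Omega v^\top z)$. In both cases $|p|\leqslant1$ and
\[
|p-\varphi_v|\leqslant\eta+\Omega^{-\alpha}\,1_{|v^\top z|\leqslant1/\Omega}.
\]
In the first case of Eq.~(\ref{eq:dich}), the last term is at most $\eta$ if $\alpha\geqslant1$, and at most $1_{|v^\top z|\leqslant\eta}$ if $\alpha=0$. In the second case, its average over $A$ is at most
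\[
C\,\Omega^{-\alpha}/\rho\leqslant C(\theta d)^{-\alpha/2}\rho^{-\alpha-1}\leqslant C\,\theta^{-4\alpha-7/2}d^{-\alpha-1/2}.
\]

\paragraph{Total error.} Set $p=0$ outside the cells, which adds at most $\eta$ to the average error. For $v$ outside the net, use the vector $p$ of the nearest net point $v_0$. If $\alpha\geqslant1$, this adds at most $\alpha\eta$. If $\alpha=0$, every point with $|v^\top z|>2\eta$ satisfies $\varphi_v(z)=\varphi_{v_0}(z)$ and $|v_0^\top z|>\eta$, and the error at every other point is at most $1$. Since $\eta\leqslant d^{-\alpha-2}$, the theorem follows.\qed

\subsection{Related work}

\paragraph{Beyond polynomial regression.} \citet{dkr25} improved on polynomial regression for agnostic learning of disjunctions by first restricting the domain, using the combinatorics of the Boolean cube. \citet{aps} learn functions of a constant number of halfspaces in time $\exp(\tilde O(\sqrt d))$ on every distribution, with noiseless labels. They use a change of basis and a Gaussian vector that is correlated with the target by chance, as we do. A recent preprint \citep{comp} learns compositions of halfspaces agnostically on the Boolean cube in time $2^{O(d/\log\log d)}$, even at very small excess error. That saving is smaller than a power of $d$ in the exponent, which is consistent with Prop.~\ref{prop:lower}.

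\paragraph{Tools.} Prop.~\ref{prop:part} combines recursive spectral clustering \citep{kvv} with an information budget in the spirit of \citet{eldan}. Poincar\'e inequalities were used for Gaussian approximation by \citet{cfp}, and were iterated to bound moments by \citet{kss}. The gradient in Prop.~\ref{prop:step} is F\"ollmer's drift \citep[see][]{lehec}.

\section{Generalization bounds}\label{sec:gen}

We return to $x\in\rb^d$ with $\|x\|_2\leqslant R$. Let $J(f)=\E[\ell(y,f(x))]$, where $\ell(y,\cdot)$ is convex, efficiently computable, and $G$-Lipschitz on $[-\delta,\delta]$. The distribution of $(x,y)$ is otherwise arbitrary.

\subsection{A tractable relaxation and its Rademacher complexity}

\citet[Section 5.5]{bach} asks for a convex set that contains all units, has a support function computable in polynomial time, and has small correlation with random signs. For $\alpha\geqslant1$, consider the polytope
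\[
\mathcal B=\Big\{r\in\rb^n:\ \tfrac1n\|r-p\|_1\leqslant\varepsilon_\theta\text{ for some }p\in\Lc\cap[-1,1]^n\Big\}.
\]
On the event of Theorem~\ref{thm:main}, it contains the values on the sample of every $f$ with $\gamma_1(f)\leqslant1$. Its support function is a linear program. If $\sigma$ is a vector of independent random signs and $\Pi$ is the orthogonal projection on $\Lc$, then
\begin{equation}\label{eq:rad}
\E\sup_{p\in\Lc\cap[-1,1]^n}\frac1n\,\sigma^\top p\leqslant\frac1{\sqrt n}\,\E\|\Pi\sigma\|_2\leqslant\sqrt{\frac{D_\theta}n}.
\end{equation}
The Rademacher complexity of $\mathcal B$ is thus at most $\varepsilon_\theta+\sqrt{D_\theta/n}$. This is weaker than the rate $1/\sqrt n$ in Bach's condition, but Prop.~\ref{prop:lower} shows that a term of order $d^{-\alpha-1/2}$ has to be expected.

\subsection{Polynomial-time estimator}

The space $\Lc$ is defined only on the sample, so we include the test point in it. Given $n$ i.i.d.~observations and a test point $x$, let $m=\lceil n/2\rceil$. Take the first $2m-1$ inputs together with $x$, shuffle them, and compute $\Lc\subset\rb^{2m}$. Minimize the empirical risk of the first $m$ observations over $\mathcal P=\Lc\cap[-\delta,\delta]^{2m}$, to accuracy $G\delta\eta$. Let $\hat f(x)$ be the coordinate of the solution that corresponds to $x$.

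\begin{proposition}[Excess risk]\label{prop:gen}
Let $\theta\in[d^{-1/7},1]$ and $n\geqslant D_\theta$. Then $\hat f(x)$ is computed in time polynomial in $n$, and for $\alpha\geqslant1$,
\[
\E J(\hat f)\leqslant\inf_{\gamma_1(f)\leqslant\delta}J(f)+G\delta\Big(2\varepsilon_\theta+3\sqrt{D_\theta/n}\Big).
\]
For $\alpha=0$, the bound holds against every $f=\int\varphi_v\,d\mu(v)$ with $\mu$ of total variation at most $\delta$, with the additional term $G\int\Pb(|v^\top z|\leqslant2\eta)\,d|\mu|(v)$.
\end{proposition}

\begin{proof}
Condition on the shuffled sequence of $2m$ labelled points and on $\Lc$. The training positions form a uniformly random half, and the test position is uniform in the other half. Hence $\E J(\hat f)$ is the expected average loss of the solution on that other half. We may generate the halves by pairing the positions at random and swapping within each pair according to a random sign. The contraction lemma \citep[Lemma 26.9]{ssbd} and Eq.~(\ref{eq:rad}) then give
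\[
\E\sup_{p\in\mathcal P}\big[\hat J_{\rm other}(p)-\hat J_{\rm train}(p)\big]\leqslant2G\delta\sqrt{D_\theta/m}\leqslant3G\delta\sqrt{D_\theta/n}.
\]
Let $f=\int\varphi_v\,d\mu(v)$, with $\mu$ of total variation at most $\delta$. Let $p_v$ be the vector of Theorem~\ref{thm:main}; it depends on $v$ only through the nearest net point. Set $p^\ast=\int p_v\,d\mu(v)\in\mathcal P$, or $p^\ast=0$ if the event of the theorem fails. This vector does not depend on the split. Therefore $\E\hat J_{\rm train}(p^\ast)\leqslant J(f)+G\delta(\varepsilon_\theta+\eta)$, plus the additional term if $\alpha=0$. The training risk of the solution exceeds that of $p^\ast$ by at most $G\delta\eta$, and $2\eta\leqslant\varepsilon_\theta$.
\end{proof}

This has several consequences.
\begin{itemize}
\item[--] \emph{Sample complexity}: if $G\delta/\varepsilon\leqslant d^{\alpha+1/2-c}$, then excess risk $\varepsilon$ is reached with
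\[
n=\exp\big(\tilde O(d^{1-c'})\big),\qquad c'=\min\Big\{\frac17,\frac{2c}{8\alpha+7}\Big\}.
\]
Taking $G=1$ and $\delta=k(2\sqrt d)^\alpha$ gives the upper bounds of Table~\ref{tab:summary}.
\item[--] \emph{Projection pursuit}: if the $f_j$ are convex and $1$-Lipschitz, with $|f_j(0)|\leqslant1$ and $\|w_j\|_2\leqslant1$, then $\sum_{j=1}^kf_j(w_j^\top x)$ has variation norm $O(k\sqrt d)$ on $[-1,1]^d$ for $\alpha=1$. The same estimator thus handles $d^{1-c}$ unknown directions and links.
\item[--] \emph{Halfspaces}: take $\alpha=0$ and the hinge loss, clip $\hat f$ to $[-1,1]$, and round it at random to $\pm1$. This competes up to $\varepsilon$ with every halfspace whose margin on the distribution is inverse-polynomial, in time $\exp(\tilde O(d^{6/7}\varepsilon^{-2/7}))$, for all $\varepsilon\geqslant d^{-1/2+c}$.
\item[--] \emph{Small norms}: for $\alpha=1$ and $k/\varepsilon$ below $d^{11/26}$, polynomial kernels remain faster than our estimator.
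\end{itemize}

\subsection{Lower bounds}

In the \emph{noisy parity} problem, $x$ is uniform on $\{-1,1\}^d$. One must decide, with constant advantage, whether the labels are independent uniform signs or are $\chi_T(x)=\prod_{j\in T}x_j$ flipped with probability $1/4$, for an unknown set $T$. The algorithm of \citet{bkw} takes time $2^{O(d/\log d)}$, and it is a standard conjecture that no algorithm takes time $\exp(O(d^{1-c}))$. Part (a) below adapts the reduction of \citet{kkms} for halfspaces. Parts (b) and (c) are unconditional.

\begin{proposition}[Optimality of the threshold]\label{prop:lower}
For each $\alpha\geqslant0$ there is $c_0>0$ such that the following holds for inputs in $\{-1,1\}^d$ and $R=\sqrt d$.
\begin{itemize}
\item[(a)] Let $\delta\geqslant1$. Suppose that an estimator runs in subexponential time and always has expected excess hinge risk at most $c_0\min\{1,\delta d^{-\alpha-1/2}\}$ over the ball $\{\gamma_1\leqslant\delta\}$. Then noisy parity can be solved in subexponential time.
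\item[(b)] Suppose that a linear space contains, for every unit, a function bounded by $1$ at average distance at most $c_0d^{-\alpha-1/2}$ from it on the cube. Then its dimension is at least $2^d/d^{O(1)}$.
\item[(c)] Suppose that a fixed linear space approximates every unit within $c_0d^{-\alpha}$ in $L_1(P)$, for every distribution $P$ on the cube. Then its dimension is $2^{\Omega(d)}$.
\end{itemize}
\end{proposition}

\begin{proof}
The B-spline
\[
\psi(t)=\sum_{j=0}^{\alpha+1}(-1)^j\binom{\alpha+1}j\Big(t+\frac12-\frac j{\alpha+1}\Big)_+^\alpha
\]
is positive at $0$ and vanishes at all other integers. Let $h(x)=\sum_{j\in T}(1-x_j)/2$. For an integer $q$ with $|q-|T|/2|\leqslant\sqrt d$, each term of $\psi(h-q)$ is a multiple of $(v^\top z)_+^\alpha$ with $\|v\|_2\leqslant3d$. On the cube, $1_{h=q}=\psi(h-q)/\psi(0)$ thus has variation norm $O(d^\alpha)$. For $\alpha=0$, the units involved have margin $\Omega(1/d)$. Summing over $q$ with signs $(-1)^q$, and using Chebyshev's inequality, we see that
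\[
f_T=\chi_T\,1_{|h-|T|/2|\leqslant\sqrt d}\quad\text{satisfies}\quad\gamma_1(f_T)\leqslant\Lambda:=Cd^{\alpha+1/2}\quad\text{and}\quad\E[f_T\chi_T]\geqslant3/4 .
\]

(a) Let $\lambda=\min\{1,\delta/\Lambda\}$. For a noisy parity, $\lambda f_T$ has hinge risk at most $1-3\lambda/8$. If $c_0$ is small, the estimator clipped to $[-1,1]$ has expected correlation at least $\lambda/4$ with a fresh label. For independent labels this correlation is zero. Averaging over $O(\lambda^{-2})=d^{O(1)}$ independent runs distinguishes the two cases.

(b) If $c_0$ is small, the space contains $p_T$ with $|p_T|\leqslant\Lambda$ and $\E|p_T-f_T|\leqslant1/4$. The orthogonal projection of $\chi_T$ on the space thus has norm at least $1/(2\Lambda)$. The $2^d$ parities are orthonormal, so the dimension is at least $2^d/(4\Lambda^2)$.

(c) By the minimax theorem, the space approximates every unit uniformly within $c_0d^{-\alpha}$. Group the coordinates into $t=\lfloor d/2\rfloor$ pairs. Consider the functions obtained by selecting one coordinate in each pair, possibly negating it, and applying a fixed $F:\{-1,1\}^t\to\{-1,1\}$. The pattern matrix bound of \citet{sherstov} states that any linear space approximating all of them uniformly within $1/6$ has dimension at least $2^{r}/49$, where $r$ is the least degree of a polynomial uniformly within $1/3$ of $F$. Let $F=1$ exactly when $\lfloor t/2\rfloor$ of its arguments equal $-1$. Then $r=\Omega(t)$ \citep{paturi}. By the B-spline construction, each of these functions is a constant plus a function of variation norm $O(d^\alpha)$. For small $c_0$, our space together with the constants approximates them within $1/6$.
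\end{proof}

\section{Conclusion}

We have located the boundary of tractable learning with subexponential sample complexity for convex neural networks. With no assumption on the distribution, it lies at $\delta/\varepsilon=d^{\alpha+1/2}$, provided that noisy parities are hard. The Boolean cube is a worst case for this boundary, and reaching it by a linear method requires features that depend on the inputs.

Several questions remain. Our bounds are sharp for the location of the threshold, but we have no matching lower bound on the running time below it. The estimator does not return a network, and it solves a convex program for each prediction. For threshold units, we need an inverse-polynomial margin. Finally, we do not determine the best rate in terms of $\delta/\varepsilon$ alone, when the dimension is unrestricted.

\appendix

\section{Numerical subroutines}\label{app:comp}

\paragraph{Splitting in Prop.~\ref{prop:part}.} Cheeger's inequality \citep{sj} states that, for a reversible chain with spectral gap $\lambda$, thresholding a second eigenvector gives a set $A$ of mass $q\in(0,1/2]$ with $\Pb(z\in A,z'\notin A)\leqslant q\sqrt{2\lambda}$.

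The joint law of $(z,z')$ is the matrix $\E[\pi(Y)\pi(Y)^\top]$, where $\pi(Y)$ is the vector of posterior probabilities, which is explicit. We estimate its off-diagonal entries from below within $10^{-4}n^{-2}$ by sampling $Y$. We then set the diagonal so that the stationary distribution is uniform. Polynomially many draws make all these estimates valid, over the whole algorithm, with probability at least $1-\eta/2$. Conductances and spectral gaps then change by at most $2\cdot10^{-4}$.

If the estimated gap is at least $1/150$, the true gap is at least $1/200$. Otherwise, thresholding gives a set of true conductance at most $\sqrt{2/150}+2\cdot10^{-4}<1/8$. Singletons are never split and satisfy (iii) trivially. There are at most $n-1$ splits.

\paragraph{The quadratic program in Prop.~\ref{prop:fourier}.} The entries of $K$ are Gaussian integrals, available in closed form. Since $\tr M\leqslant d^{O(1)}$, they are at most $\exp(d^{O(1)})$. The minimum satisfies $m\geqslant|\Gamma_w(0)|^2\geqslant1/4$. A feasible point with value at most $2m$ can thus be found in polynomial time. Defining $S_\tau$ from this point only replaces $4m$ by $8m$.

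\paragraph{Moves.} The expectation $\E\Psi(y+\sqrt{1-t}\,g)$ is a sum of at most $n^2+1$ Gaussian integrals, so $\nabla\psi_t$ is available in closed form. The projection minimizes a convex quadratic function over the Euclidean ball, which takes one eigendecomposition and a one-dimensional search.

\end{document}
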